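# Efficiency bounds and corrected Bregman divergence for quasilikelihood regression in proportional dimension

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Classical quasilikelihood needs only a mean function and a variance function. When the number of coefficients is proportional to the sample size, existing efficiency results need the whole distribution of the response. We develop a two-moment efficiency theory for this regime, with Gaussian predictors. The expectation of an estimator is determined by the means of the responses exactly when the estimator is affine in each response separately. We prove a lower bound on the risk of all estimators with this property, even asymptotically, whatever their degree or computational cost. The bound solves a scalar equation that involves the responses only through their mean and variance functions. When the solution is unique, it is attained by an iteration based on a corrected Bregman divergence, whose limit law is the same for all response distributions with the given two moments and finite higher moments. For a single coefficient we also prove a local asymptotic minimax theorem covering all estimators. It identifies the derivative of the corrected divergence as the efficient score.

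*Some key words*: Approximate message passing; Bartlett identity; Bregman divergence; Gauss–Markov theorem; Quasilikelihood; Semiparametric efficiency.

## 1. INTRODUCTION

Quasilikelihood allows a regression to be fitted and assessed without a model for the distribution of the response (Wedderburn, 1974). With many predictors one adds a penalty $P$ and minimizes

$$\sum_{i=1}^n Q\{Y_i,m(X_i^{\rm T}b)\}+\sum_{j=1}^pP(b_j),$$

where $m$ is the inverse link and $Q$ is a Bregman divergence. Zhang et al. (2010) showed that the limit law of such an estimator involves only two conditional moments of the response, and that the best $Q$ is determined by a generalized Bartlett identity. These findings extend the optimality theory of McCullagh (1983) and agree with the bound of Chamberlain (1987). Zhang et al. let $p$ be almost as large as $n$, but their limit theorems require the number $s$ of nonzero coefficients to satisfy $s^5/n\to0$.

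When $s$ is of order $n$, the linear predictors cannot be estimated consistently. The limit law of an M-estimator then generally involves the entire response distribution (El Karoui et al., 2013; Sur & Candès, 2019). So do the optimal loss (Bean et al., 2013; Taheri et al., 2021), the Bayes risk (Barbier et al., 2019) and the bound for first-order algorithms (Celentano et al., 2020). Sawaya et al. (2023) and Bellec (2025) calibrate particular estimators when the response depends on the predictors through a single index, and Chen et al. (2024) construct moment estimators. The efficiency bounds of Janková & van de Geer (2018) require much greater sparsity. To our knowledge, it has not been determined what two moments can achieve in proportional dimension.

We answer this question in three steps. Theorem 1 is a bound of Gauss–Markov type for the whole coefficient vector. Theorem 2 gives an estimator that attains it whenever a scalar equation has a unique root. Its limit law is unchanged when the shape of the response distribution varies arbitrarily with the predictors. Theorem 3 removes every restriction on the estimator and extends Chamberlain's bound for one coefficient to proportional dimension.

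The quantity bounded in Theorem 1 is not a Bayes risk, so there is no posterior distribution or mutual information to analyse. The competing estimators may have degree $n$ in the responses and depend arbitrarily on the predictors, so the arguments developed for low-degree polynomials (Montanari & Wein, 2022; Fu et al., 2026) do not cover them either. Our proof removes one row or column at a time, as in the cavity method (Talagrand, 2011), but works directly on estimators. Differentiating in a column turns an estimator of the coefficients into estimators of the scores, and differentiating in a row turns these back. Both operations are linear, so they preserve the class. The conditions and proofs are in the Appendix.

## 2. THE MODEL AND THE CORRECTED BREGMAN DIVERGENCE

### 2·1. *The model*

Let $X$ be an $n\times p$ matrix with rows $X_i^{\rm T}$ and independent $N(0,1/p)$ entries, where $n/p\to\alpha\in(0,\infty)$. The coefficients $\beta_j$ are drawn independently of $X$ and of each other from a distribution $\pi$ with second moment $\rho$. An atom of $\pi$ at zero represents sparsity. On this scale an error of order one in $\beta_j$ corresponds to the usual $n^{-1/2}$ rate.

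Write $Z_i=X_i^{\rm T}\beta$. Given $(X,\beta)$ the responses are independent, with

$$E(Y_i\mid X,\beta)=m(Z_i),\qquad {\rm var}(Y_i\mid X,\beta)=V(Z_i).\tag{1}$$

We treat $m$, $V$ and $\pi$ as known. Let $\mathcal P$ be the class of sequences of laws satisfying (1) for which $\sup_{n,i}E|Y_i|^k<\infty$ for every $k$. The law of $Y_i$ may otherwise depend on $i$, $X$ and $\beta$ in any way. The risk of an estimator is $R(\hat\beta)=p^{-1}E\|\hat\beta-\beta\|^2$, where $\|\cdot\|$ is the Euclidean norm.

### 2·2. *Estimators governed by two moments*

Call an estimator *separately affine* if it is an affine function of each $Y_i$ when $X$ and the other responses are held fixed. The following elementary fact explains the role of this class.

PROPOSITION 1 (Characterization). *Fix $X$. An estimator has the same expectation under any two finitely supported product laws with the same means if and only if it is separately affine. In that case its mean and covariance matrix are determined by the means and variances of the responses.*

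For a nonlinear link this class is much richer than the linear estimators, since the weight on one response may depend on all the others. We enlarge it further. An estimator is *asymptotically affine* if there are statistics $A_i$ and $C_i$, not involving $Y_i$, such that

$$n^{-1}\sum_{i=1}^nE\|\hat\beta-A_i-C_iY_i\|^2\to0.\tag{2}$$

One response typically moves $\hat\beta$ by a vector of length of order one. Thus (2) says that the sensitivity curve is asymptotically a straight line, as it is for classical quasilikelihood.

### 2·3. *The corrected divergence*

Throughout, $G$ is a standard normal variable independent of the other variables with which it appears. For $v\in[0,\rho]$ let $U\sim N(0,\rho-v)$ and $Z=U+v^{1/2}G$. We call $U$ a predictor of $Z$ at level $v$. Given $U=u$, the response has mean and variance

$$m_v(u)=E\,m(u+v^{1/2}G),\qquad V_v(u)=E\,V(u+v^{1/2}G)+{\rm var}\{m(u+v^{1/2}G)\}.$$

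Such moments are familiar from regression with measurement error (Carroll & Stefanski, 1990). Here the error comes from estimating $\beta$.

For a concave function $q$, the Bregman divergence is $Q(y,\mu)=-q(y)+q(\mu)+(y-\mu)q'(\mu)$. We call $Q\{y,m_v(u)\}$ the corrected divergence. Its negative derivative in $u$ is

$$g(y,u)=w(u)\{y-m_v(u)\},\qquad w=-q''(m_v)\,m_v'.\tag{3}$$

Put $H=E\{w(U)m_v'(U)\}$ and $\Omega=E\{w(U)^2V_v(U)\}$. By the Cauchy–Schwarz inequality,

$$H^2/\Omega\leqslant J(v)=E\{m_v'(U)^2/V_v(U)\},$$

with equality under the *corrected Bartlett identity*

$$q''\{m_v(u)\}=-1/V_v(u).\tag{4}$$

At $v=0$ this is the identity of Zhang et al. (2010). To determine $v$, let ${\rm mmse}(\gamma)$ be the Bayes risk for estimating $\beta_1\sim\pi$ from $\gamma\beta_1+\gamma^{1/2}G$ under squared error, and consider

$$v={\rm mmse}\{\alpha J(v)\}.\tag{5}$$

PROPOSITION 2 (Roots). *Assume Condition* A *in the Appendix. Then $J$ is positive, nonincreasing and Lipschitz on $[0,\rho]$, and* (5) *has a smallest root $v_-$ and a largest root $v_+$. They coincide for all sufficiently large and all sufficiently small $\alpha$.*

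## 3. EFFICIENCY FOR THE COEFFICIENT VECTOR

### 3·1. *Lower bound*

Condition B in the Appendix describes smooth response densities. For every $m$ and $V$ obeying Condition A, some member of $\mathcal P$ satisfies it.

THEOREM 1 (Efficiency bound). *Assume Condition* A.

(i) *Under any law satisfying Condition* B*, every asymptotically affine estimator has $\liminf R(\hat\beta)\geqslant v_-$.*

(ii) *Under any law satisfying* (1)*, every separately affine estimator has $\liminf R(\hat\beta)\geqslant v_-$.*

### 3·2. *Attainment and invariance*

We use (3) in generalized approximate message passing (Rangan, 2011). Start with $v_0={\rm var}(\beta_1)$. Given $v_t$, choose a bounded weight $w_t$ with $H\ne0$, such that $w_t$ and $w_tm_{v_t}$ have bounded derivatives of orders one to four. Rescale it so that $H=\Omega$, let $g_t$ be the corresponding function (3) at level $v_t$, and set

$$\gamma_t=\alpha H^2/\Omega,\qquad v_{t+1}={\rm mmse}(\gamma_t),\qquad \eta_t(x)=E(\beta_1\mid\gamma_t\beta_1+\gamma_t^{1/2}G=x).\tag{6}$$

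Let all entries of $b^0$ equal $E(\beta_1)$, and let $u^0=Xb^0$. With functions acting coordinatewise, iterate

$$g^t=g_t(Y,u^t),\quad d^t=X^{\rm T}g^t-\kappa_tb^t,\quad b^{t+1}=\eta_t(d^t),\quad u^{t+1}=Xb^{t+1}-\tau_tg^t,\tag{7}$$

where $\kappa_t=p^{-1}\sum_i\partial_ug_t(Y_i,u_i^t)$ and $\tau_t=p^{-1}\sum_j\eta_t'(d_j^t)$.

A fixed point of (7) solves $X^{\rm T}g=P'(b)$ with $P'(b)=\eta^{-1}(b)+\kappa b$. This is the estimating equation of a penalized Bregman divergence with two changes: $m_v$ replaces $m$, and the approximate leave-one-out predictor $u_i$ replaces $X_i^{\rm T}b$.

The usual analysis of (7) requires $Y_i$ to depend on $X$ through finitely many linear indices. Theorem 2 dispenses with that requirement.

THEOREM 2 (Two-moment invariance). *Assume Condition* A *and fix $t$. Under every law in $\mathcal P$:*

(i) *the estimator $b^{t+1}$ is asymptotically affine;*

(ii) *the empirical distribution of the pairs $(\beta_j,d_j^t)$ converges weakly in probability to the law of $(\beta_1,\gamma_t\beta_1+\gamma_t^{1/2}G)$, and $R(b^{t+1})\to v_{t+1}$.*

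COROLLARY 1 (Optimal risk). *Assume Condition* A*. With the infimum taken over estimators that are asymptotically affine under every law in $\mathcal P$,*

$$v_-\leqslant\inf_{\hat\beta}\,\sup_{\mathcal P}\,\limsup_{n\to\infty}R(\hat\beta)\leqslant v_+.$$

*In particular, if* (5) *has a unique root, that root is the optimal risk.*

*Remark* 1. By Theorem 2, the Wald intervals $d_j^t/\gamma_t\pm z\gamma_t^{-1/2}$ cover a proportion of the coefficients tending to ${\rm pr}(|G|\leqslant z)$, under every law in $\mathcal P$. Their variance $\Omega/(\alpha H^2)$ has the sandwich form. As $\alpha\to\infty$, $v_+\to0$ and $J(v_+)$ tends to the classical information $E\{m'(Z)^2/V(Z)\}$.

## 4. EFFICIENCY FOR ONE COEFFICIENT: ARBITRARY ESTIMATORS

Theorem 1 restricts the estimator. For a single coefficient we now show that the form (3)–(4) is forced by ignorance of the response distribution.

Fix a density $f(y\mid z)$ satisfying Condition B, with score $S=\partial_z\log f(Y\mid Z)$. Let $I(v)=E\{E(S\mid Y,U)^2\}$, where $U$ is at level $v$. Let $v_-^f$ and $v_+^f$ be the extreme roots of $v={\rm mmse}\{\alpha I(v)\}$. This is the known equation for the Bayes risk when $f$ is given (Barbier et al., 2019).

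Add a predictor with independent values $X_{i0}\sim N(0,1/p)$ and coefficient $\theta$. Let $\mathcal N$ consist of the bounded functions $\zeta(y,z)$ with two bounded continuous derivatives in $z$ such that $E(\zeta\mid Z=z)=E(Y\zeta\mid Z=z)=0$ for all $z$. With $\Delta_i=\theta X_{i0}$, let $Y_i$ have density

$$f(y\mid Z_i+\Delta_i)\,\{1+\Delta_i1(|\Delta_i|\leqslant n^{-1/4})\,\zeta(y,Z_i+\Delta_i)\}.\tag{8}$$

For large $n$ this is a density with mean $m(Z_i+\theta X_{i0})$. Hence (8) is a submodel of the model in which only the conditional mean is specified. Expectations $E_{\theta,\zeta}$ include the average over $\beta$.

THEOREM 3 (Local asymptotic minimax bound). *Assume Conditions* A *and* B.

(i) *Every sequence of estimators satisfies*

$$\sup_{\zeta\in\mathcal N,\ \Theta<\infty}\ \liminf_{n\to\infty}\ \sup_{|\theta|\leqslant\Theta}E_{\theta,\zeta}(\hat\theta-\theta)^2\geqslant\frac1{\alpha J(v_-^f)}.$$

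(ii) *For every $\epsilon>0$ there are a function $g$ of the form* (3) *and predictors $u_i$ computed from $(X,Y)$ with the following property. Under every $(\theta,\zeta)$, the estimator $\hat\theta=(\alpha H)^{-1}\sum_iX_{i0}\,g(Y_i,u_i)$ satisfies $\hat\theta-\theta\to N\{0,\Omega/(\alpha H^2)\}$ in distribution, and this variance is at most $1/\{\alpha J(v_+^f)\}+\epsilon$.*

When the roots coincide at $v^f$, the semiparametric information is therefore $\alpha J(v^f)$. Features of $f$ beyond two moments enter through one number, the accuracy with which the nuisance part of the linear predictor can be estimated. Since $I\geqslant J$, we have $v_\pm^f\leqslant v_\pm$. A correct guess of $f$ can thus improve the predictors $u_i$, but it does not change the form of the efficient score.

## 5. EXAMPLES AND SCOPE

### 5·1. *Overdispersed counts*

Let $m(z)=\exp(b_0+z)$ and $V=\phi m$. Then $m_v(u)=\exp(b_0+u+v/2)$ and

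$$V_v=\phi m_v+(e^v-1)m_v^2,\qquad J(v)=E\left\{\frac{m_v(U)}{\phi+(e^v-1)m_v(U)}\right\}.$$

The divergence selected by (4) is a negative binomial deviance, even if the counts are exactly Poisson. Its extra dispersion $e^v-1$ is fixed by the dimension through (5). The weight $1/\{\phi+(e^v-1)m_v\}$ meets the requirements of § 3·2.

### 5·2. *Binary responses*

Every function of binary responses is separately affine, and $I=J$. For the logistic model, Theorem 1 therefore covers all estimators, and with a unique root it recovers the Bayes risk found by Barbier et al. (2019). For counts, proportions and continuous responses, $I$ and $J$ generally differ.

### 5·3. *Scope*

Our results assume independent Gaussian predictors and known $\pi$. When an equation has several roots we obtain only the stated bounds. Theorem 1 does not exclude smaller risks for estimators violating (2).

## APPENDIX

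We write $\|T\|_r=(E\|T\|^r)^{1/r}$, and use $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the operator and Frobenius norms. The constant $C$ may change from line to line.

Condition A has two parts.

A1. The distribution $\pi$ has bounded support and is not a point mass.

A2. The functions $m$ and $V$ are three times continuously differentiable, with $m'>0$ and $V>0$. Moreover $m$, $V$, $1/V$ and their first three derivatives are bounded in absolute value by $Ce^{C|z|}$.

Condition B requires that $Y_i$ have a positive density $f(y\mid Z_i)$, with respect to a fixed measure, that satisfies (1) and the following.

B1. The density $f(\cdot\mid0)$ has moments of all orders.

B2. For $k=1,2,3$, $|\partial_z^k\log f(y\mid z)|\leqslant C(2+|y|)^Ce^{C|z|}$.

B3. For every $\epsilon>0$, $|\log f(y\mid z)-\log f(y\mid0)|\leqslant\epsilon z^2+C_\epsilon\log(2+|y|)$.

These bounds justify the differentiations under the integral sign below.

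For an example, take $Y=m(Z)+V(Z)^{1/2}\varepsilon$, where $\varepsilon$ has density proportional to $\exp\{-\log^{3/2}(e+cx^2)\}$ and $c$ makes its variance one. Conditions B1 and B2 follow from A2. For fixed $y$, moving from $0$ to $z$ changes $\log(e+c\varepsilon^2)$ by at most $C(1+|z|)$. The log density therefore changes by at most $C(1+|z|)\{1+|z|+\log(2+|y|)\}^{1/2}$, which gives B3. We call this member of $\mathcal P$ the reference law.

Let $\mathcal F$ be either $\mathcal F_1$, the affine functions of $y$, or $\mathcal F_2$, all measurable functions of $y$. With $U$ at level $v$, let $\Pi_v$ be the $L_2$ projection onto functions of $(Y,U)$ that lie in $\mathcal F$ for each value of $U$. Since $E(S\mid U)=0$ and $E(SY\mid U)=m_v'(U)$,

$$E(\Pi_vS)^2=J(v)\ \text{ for }\mathcal F_1,\qquad E(\Pi_vS)^2=I(v)\ \text{ for }\mathcal F_2.$$

*Proof of Proposition* 1. Give $Y_i$ a two-point law, make the other responses constant, and compare with the law in which $Y_i$ equals its mean. Invariance of the expectation gives affinity in $Y_i$. Conversely, a separately affine statistic is a polynomial of degree at most one in each response, and a product of two of its coordinates has degree at most two in each. Independence gives the remaining claims. □

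*Proof of Proposition* 2. Use any law satisfying Condition B. Realize $U$ and $Z$ as the values of a Brownian motion at times $\rho-v$ and $\rho$. By the Markov property, $\Pi_vS$ is unchanged if the functions may depend on the whole path up to time $\rho-v$. The resulting spaces are nested, so $J$ and $I$ are nonincreasing. Martingale convergence also shows that $I$ is right-continuous. Further, $J(\rho)>0$ because $m'>0$.

The map $\Psi(v)={\rm mmse}\{\alpha J(v)\}$ is nondecreasing from $[0,\rho]$ to itself. It therefore has extreme fixed points, and

$$v\geqslant\Psi(v)\ \Rightarrow\ v\geqslant v_-,\qquad v\leqslant\Psi(v)\ \Rightarrow\ v\leqslant v_+.\tag{A1}$$

The same holds with $I$ and $v^f_\pm$.

By the heat equation, $J'(v)=E\{(\partial_v-\tfrac12\partial_u^2)(m_v'^2/V_v)(U)\}$, which is bounded by A2. Also $-{\rm mmse}'(\gamma)$ is the expected square of the posterior variance (Guo et al., 2011). Boundedness of $\pi$ and comparison with the unbiased estimator bound this by $\min(C,3/\gamma^2)$. Thus $|\Psi'|\leqslant C\min(\alpha,1/\alpha)$, and $\Psi$ is a contraction for large or small $\alpha$. □

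The proof of Theorem 1 uses three lemmas. A *system* is a sequence of models as in § 2·1, with density $f$ and predictor variance $1/p_0$, where $p/p_0\to1$ and $n/p_0\to\alpha$. Passing to a subsequence, or reducing $n$ or $p$ by one, gives another system.

LEMMA A1. *Assume Conditions* A *and* B*, and let $1\leqslant r'<r$.*

(i) *If $Y_i$ is replaced by an independent draw from $f(\cdot\mid0)$, the $L_{r'}$ norm of any statistic under the new law is at most $C$ times its $L_r$ norm under the original law.*

(ii) *Let $P_\theta$ be the law when $\beta_j$ is set to $\theta$. The bound in* (i) *also holds with $P_0$ as the new law. For every real $k$, the likelihood ratio $\Lambda_\theta=dP_\theta/dP_0$ has $E_0\Lambda_\theta^k=O(1)$, uniformly for bounded $\theta$. Moreover,*

$$E_0\left|\Lambda_\theta-\exp(\theta\xi^{\rm T}h-\theta^2\|h\|^2/2)\right|\to0,\tag{A2}$$

*where $\xi$ is $p_0^{1/2}$ times column $j$ of $X$, and $p_0^{1/2}h$ is the vector of scores at $\beta_j=0$. Under $P_0$, $\|h\|^2\to\alpha E(S^2)$ in probability.*

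*Proof.* Given $\beta$, $Z_i$ is normal with bounded variance. By B1 and B3, $f(Y_i\mid0)/f(Y_i\mid Z_i)$ has bounded moments of every order. Hölder's inequality gives (i).

Given the other coefficients, $\Lambda_\theta^k$ is a product of $n$ independent factors $\{f(Y\mid Z+\Delta)/f(Y\mid Z)\}^k$. Under $P_0$, $\Delta\sim N(0,\theta^2/p_0)$ is independent of $(Y,Z)$. For any $\epsilon>0$, each factor equals $1+k\Delta S$ up to an error of at most $C\Delta^2(2+|Y|)^Ce^{\epsilon(Z^2+\Delta^2)}$. Its mean is thus $1+O(1/n)$, which proves the moment bound. Hölder's inequality and integration over $\theta\sim\pi$ give the norm bound.

A third-order expansion of $\log\Lambda_\theta$, with B2 and the law of large numbers, shows that the difference in (A2) is $o_P(1)$. Both terms have mean one and $\Lambda_\theta$ is uniformly integrable, so (A2) follows. □

The next lemma is the main tool. It says that if the gradients of a function cannot approximate a vector $h$, then the function cannot predict $\xi^{\rm T}h$.

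For each $n$, let a standard normal vector $\xi$, a variable $y$ with a fixed law and a $\sigma$-field $\mathcal D$ be independent. Let a vector $h$, a number $\chi\in[0,1]$ and a real function $\varphi(x,y)$ be $\mathcal D$-measurable. Suppose that $\|h\|^2\to\sigma^2$ in probability, that $\varphi(x,\cdot)\in\mathcal F$, and that $\|\varphi(\xi,y)\|_r=O(1)$ for some $r\in(1,2]$.

For $\delta\in(0,1)$ and an independent standard normal vector $W$, put $x'=(1-\delta^2)^{1/2}x+\delta W$ and

$$\varphi_\delta(x,y)=E_W\varphi(x',y),\qquad\Gamma(x,y)=\nabla_x\varphi_\delta=\delta^{-1}(1-\delta^2)^{1/2}E_W\{W\varphi(x',y)\}.$$

The map $\varphi\mapsto\Gamma$ is linear. Hölder's inequality, applied in each unit direction, gives the dimension-free bound

$$\|\Gamma(\xi,y)\|_r\leqslant C_\delta\|\varphi(\xi,y)\|_r.\tag{A3}$$

Let $\Gamma_l=\Gamma(\xi_l,y_l)$, for independent copies $(\xi_l,y_l)$ of $(\xi,y)$.

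LEMMA A2. *Suppose that, for every fixed $\delta$, $K$ and $c\in\mathbb R^K$,*

$$\Big\|h-\sum_{l=1}^Kc_l\Gamma_l\Big\|^2\geqslant v-o_P(1).\tag{A4}$$

*Let $L(s,y,a)\geqslant0$ be continuous in $s$ and convex and uniformly Lipschitz in $a$, with $L(s,y,0)$ bounded. Then*

$$E[\chi L\{\xi^{\rm T}h,y,\varphi(\xi,y)\}]\geqslant L_vE(\chi)-o(1),$$

*where $L_v=E\inf_{a\in\mathcal F}E[L\{U+v^{1/2}G,y,a(y)\}\mid U]$ and $U\sim N(0,\sigma^2-v)$ is independent of $y$.*

*Proof.* By uniform integrability we may assume $\|h\|^2\leqslant\sigma^2+1$. Whenever the third argument of $L$ is bounded in $L_r$, a change in its first argument that is small in probability has a small effect on the expectation. This follows from continuity on compact sets, dominated convergence in $y$ and uniform integrability. The case $v=0$ is then immediate, so let $v>0$.

By Jensen's inequality, the expectation with $\varphi_\delta(\xi,y)$ is at most that with $\varphi(\xi',y)$. In the latter we may replace $\xi^{\rm T}h$ by $\xi'^{\rm T}h$, at a cost that vanishes with $\delta$ uniformly in $n$. Since $\xi'$ has the law of $\xi$, it suffices to prove the result for $\varphi_\delta$ with $\delta$ fixed.

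Let $c$ minimize $\|h-\sum_{l\leqslant K}c_l\Gamma_l\|^2+\|c\|^2$, and let $e_K$ be the residual vector. Then $\|c\|^2+\|e_K\|^2\leqslant\|h\|^2$ and $c_l=\Gamma_l^{\rm T}e_K$, so $e_K^{\rm T}h=\|e_K\|^2+\|c\|^2$. A finite net extends (A4) to bounded random coefficients. Hence

$$(e_K^{\rm T}h)^2/\|e_K\|^2\geqslant\|e_K\|^2\geqslant v-o_P(1).\tag{A5}$$

Adding $\Gamma_{K+1}$ lowers the minimum by at least $(\Gamma_{K+1}^{\rm T}e_K)^2/(1+\|\Gamma_{K+1}\|^2)$, and these decrements sum to at most $\sigma^2+1$. Take $K$ uniform on $\{0,\ldots,K_0-1\}$, independently of everything else. Hölder's inequality and (A3) give

$$E|\Gamma(\xi,y)^{\rm T}e_K|\leqslant C_\delta K_0^{-(r-1)/r}.$$

Now condition on $\mathcal D$, $K$ and the copies, and discard the event $\|e_K\|^2<v/2$, whose probability tends to zero. Let $\xi^\perp$ be the part of $\xi$ orthogonal to $e_K$. Let $\bar\varphi(\xi^\perp,\cdot)\in\mathcal F$ be the average of $\varphi_\delta$ over the remaining coordinate. The one-dimensional Gaussian Poincaré inequality in $L_1$ gives

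$$E|\varphi_\delta-\bar\varphi|\leqslant C_{\delta,v}K_0^{-(r-1)/r}.$$

By (A5), the remaining coordinate contributes variance at least $v-o_P(1)$ to $\xi^{\rm T}h$. Splitting this contribution into two independent normal parts and rescaling, we can write $\xi^{\rm T}h=U+v^{1/2}G+o_P(1)$. Here, conditionally, $U\sim N(0,\sigma^2-v)$ and $(G,y)$ is independent of $(U,\xi^\perp)$. Conditioning also on $(U,\xi^\perp)$ proves the inequality for $\bar\varphi$. Let $n\to\infty$ and then $K_0\to\infty$. □

In Lemma A3 and the proof of Theorem 1, row and column indices are uniformly distributed and independent of the data, and norms include the average over them. Statistics may use independent randomization.

Call a statistic $T$, with values in $\mathbb R^n$ or $\mathbb R^p$, *stable* if for some $r\in(1,2]$,

$$\|T\|_r=O(n^{1/2}),\qquad\|T-T^{[i]}\|_r=o(1),\qquad\|T-T^{(i)}\|_r+\|T-T^{\langle j\rangle}\|_r=o(n^{1/2}).\tag{A6}$$

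Here $T^{[i]}$ is a statistic whose coordinates lie in $\mathcal F$ as functions of $Y_i$, $T^{(i)}$ is one that does not involve $(X_i,Y_i)$, and $T^{\langle j\rangle}$ is one that does not involve column $j$ of $X$. Stable statistics form a linear space.

Let $v_*$ be the supremum of those $v$ such that ${\rm pr}(\|T-\beta\|^2<vp_0)\to0$ for every system and every stable $T\in\mathbb R^p$.

LEMMA A3. *Assume Conditions* A *and* B*, and let $\mathcal F$ be $\mathcal F_1$ or $\mathcal F_2$.*

(i) *Let $\tilde S=S+\zeta$ with $\zeta\in\mathcal N$, and let $\tilde{\mathbf S}$ be the vector of its values at the $(Y_i,Z_i)$. Every stable $T\in\mathbb R^n$ satisfies*

$$p_0^{-1}\|T-\tilde{\mathbf S}\|^2\geqslant\alpha E(\tilde S-\Pi_{v_*}\tilde S)^2-o_P(1).$$

(ii) *We have $v_*\geqslant{\rm mmse}\{\alpha E(\Pi_{v_*}S)^2\}$. Hence $v_*\geqslant v_-$ for $\mathcal F_1$, and $v_*\geqslant v_-^f$ for $\mathcal F_2$.*

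*Proof.* Let $\ell_M(x)$ equal $x^2$ for $|x|\leqslant M$ and $2M|x|-M^2$ otherwise. Let $\iota_M\geqslant0$ be continuous, supported in $[-M,M]$ and increasing to one with $M$.

*Part* 1. Suppose that, along a subsequence, ${\rm pr}(\|T-\tilde{\mathbf S}\|^2<\lambda p_0)$ is bounded away from zero. Fix $\lambda'>\lambda$. Let $\chi\in[0,1]$ be a Lipschitz function of $p_0^{-1/2}\|T-\tilde{\mathbf S}\|$, equal to one below $\lambda^{1/2}$ and zero above $\lambda'^{1/2}$. Define $\chi'$ in the same way from $T^{(i)}$, with the $i$th score set to zero. Then $E|\chi-\chi'|\to0$.

Let $\mathcal D$ be generated by $\beta$, $i$, the other rows and the randomization. Put $\xi=p_0^{1/2}X_i$, $h=p_0^{-1/2}\beta$ and $y\sim f(\cdot\mid0)$. Let $\varphi(x,y)$ be the $i$th coordinate of $T$ when row $i$ is set to $(p_0^{-1/2}x,y)$. For $\mathcal F_1$, replace $\varphi(x,\cdot)$ by its least-squares projection onto $(1,y)$ under $f(\cdot\mid0)$. This projection is bounded on each $L_{r'}$ with $r'>1$, by B1.

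Consider the linear map $T\mapsto p_0^{1/2}\Gamma_l$. Since $r\leqslant2$, taking a random coordinate multiplies the $L_r$ norm by at most $n^{-1/2}$. Lemma A1(i) and (A3) therefore show that the map is bounded from $L_r$ to $L_{r'}$, for $1<r'<r$, uniformly in $n$. Its values are randomized statistics in the system without row $i$. It preserves membership of $\mathcal F$ in any other response, and it preserves omission of any other row or of a column.

Applying this map to the differences in (A6) shows that $p_0^{1/2}\Gamma_l$ is stable. By the definition of $v_*$, (A4) holds with $v=v_*$.

Now take

$$L(z,y,a)=\iota_M(z)\,\iota_M(y)\,\ell_M\{\tilde S(y,z)-a\}\,f(y\mid z)/f(y\mid0).$$

The projection leaves $T_i^{[i]}$ unchanged, so $T_i-\varphi(\xi,Y_i)\to0$ in $L_1$ on $\{|Y_i|\leqslant M\}$. Uniform integrability and Lemma A2 give

$$\begin{aligned}(\lambda'/\alpha)E(\chi)&\geqslant E\{\chi(T_i-\tilde{\mathbf S}_i)^2\}-o(1)\\&\geqslant E[\chi'L\{\xi^{\rm T}h,y,\varphi(\xi,y)\}]-o(1)\geqslant L_{v_*}E(\chi)-o(1).\end{aligned}$$

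Thus $\lambda'\geqslant\alpha L_{v_*}$.

The infimum defining $L_{v_*}$ is over $\mathbb R^2$ for each $U$ when $\mathcal F=\mathcal F_1$, and over $\mathbb R$ for each $(U,y)$ when $\mathcal F=\mathcal F_2$. As $M\to\infty$, the convex objectives increase to a positive definite quadratic, so their minima converge. By monotone convergence, $L_{v_*}\to E(\tilde S-\Pi_{v_*}\tilde S)^2$. Letting $\lambda'\downarrow\lambda$ proves (i).

*Part* 2. Let $\lambda'>\lambda>v_*$. In some system there is a stable $T$ for which ${\rm pr}(\|T-\beta\|^2<\lambda p_0)$ is bounded away from zero. Define $\chi$ as before from $T-\beta$, and define $\chi'$ from $T^{\langle j\rangle}-\beta$ with $\beta_j$ set to zero. Again $E|\chi-\chi'|\to0$.

Work under $P_0$, with $\xi$ and $h$ as in Lemma A1(ii), so that $\sigma^2=\alpha E(S^2)$. Let $\mathcal D$ contain everything except column $j$. Let $\varphi$ be $T_j$, regarded as a function of $\xi$; the variable $y$ plays no role.

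The argument of Part 1, now with Lemma A1(ii), shows that $p_0^{1/2}\Gamma_l$ is stable in the system without column $j$. By (i) with $\zeta=0$, (A4) holds with $v=\sigma^2-\gamma$, where $\gamma=\alpha E(\Pi_{v_*}S)^2$. Take

$$L(s,a)=\iota_M(s)\int\exp(\theta s-\theta^2\sigma^2/2)\,\ell_M(a-\theta)\,\pi(d\theta).\tag{A7}$$

The exponential in (A2) has conditional mean one given $\mathcal D$, so $E(\chi)=E_0(\chi')+o(1)$. By (A2), uniform integrability and Lemma A2,

$$\begin{aligned}\lambda'E(\chi)&\geqslant E\{\chi(T_j-\beta_j)^2\}-o(1)\\&\geqslant E_0[\chi'L\{\xi^{\rm T}h,\varphi(\xi)\}]-o(1)\geqslant L_vE(\chi)-o(1).\end{aligned}$$

As $M\to\infty$, $L_v$ tends to

$$E\min_a\int\exp(\theta U-\theta^2\gamma/2)(a-\theta)^2\pi(d\theta),\qquad U\sim N(0,\gamma).$$

The exponential is the likelihood ratio of $N(\gamma\theta,\gamma)$ to $N(0,\gamma)$, so this equals ${\rm mmse}(\gamma)$. Let $\lambda'\downarrow v_*$ and use (A1). □

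*Proof of Theorem* 1. We make the estimator stable by averaging over subsamples, as in Soloff et al. (2024). We may pass to a subsequence along which $R(\hat\beta)$ converges to its lower limit, and assume this limit finite.

Consider the system with $n+k$ rows, $p+k$ columns and $p_0=p$. Discard $k$ rows and $k$ columns, apply $\hat\beta$ to what remains, and fill the discarded coordinates with zeros. Call the result $A$, and let $T$ be its average over all choices of what to discard.

The discarded columns act on the responses as one unobserved Gaussian column with coefficient at most $Ck^{1/2}$. Relative to the original model, the retained coefficients and data therefore have a density $\bar\Lambda$ that is a mixture of conditional expectations of the $\Lambda_\theta$. For fixed $k$, Lemma A1(ii) shows that $\bar\Lambda\to1$ in $L_1$ and that all its moments are bounded. We can thus let $k\to\infty$ so slowly that $k=o(n)$ and $\bar\Lambda\to1$ in $L_4$.

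The inequalities of Hölder and Jensen now give the first two parts of (A6), for $\mathcal F_1$ and $r=3/2$. They also give

$$p_0^{-1/2}E\|T-\beta\|\leqslant R(\hat\beta)^{1/2}+o(1).\tag{A8}$$

Let $T^{(i)}$ be the average of $A$ over choices that discard row $i$. Hold the data fixed and put $\vartheta=k/(n+k)$. Then $T^{(i)}-T=\vartheta^{-1}{\rm cov}(A,1_i)$, where $1_i$ indicates that row $i$ is discarded. The covariance matrix of these indicators has operator norm at most $2\vartheta$, so $\sum_i\|{\rm cov}(A,1_i)\|^2\leqslant2\vartheta E\|A\|^2$.

The linear map $A\mapsto T^{(i)}-T$ thus has norm at most $(2/k)^{1/2}$ in $L_2$. Its norm in $L_1$ is at most two. By interpolation its norm in $L_{3/2}$ tends to zero. The same argument applies to columns, so $T$ is stable.

Lemma A3(ii) shows that the left side of (A8) has lower limit at least $v_-^{1/2}$, which proves (i). For (ii), Proposition 1 shows that the risk equals the risk under the reference law, to which (i) applies. □

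For the upper bounds we use the following state evolution theorem (Javanmard & Montanari, 2013; Feng et al., 2022, § 4), stated in our scaling. Let $Y_i=y(Z_i,\varepsilon_i)$, where the $\varepsilon_i$ are independent uniform variables. Suppose that $(z,u,\varepsilon)\mapsto g_t\{y(z,\varepsilon),u\}$ and $\eta_t$ are nonconstant and Lipschitz, with continuous derivatives $\partial_ug_t$ and $\eta_t'$. Then in (7) the empirical distributions of $(Z_i,u_i^t,\varepsilon_i)$ and $(\beta_j,d_j^t)$ converge to the laws of $(Z,U,\varepsilon)$ and $(\beta_1,a_t\beta_1+s_tG)$. Here $(Z,U)$ is centred normal and independent of $\varepsilon$, its second moments are the limiting empirical second moments of $(\beta_j,b_j^t)$, and

$$a_t=\alpha E[\{Z-E(Z\mid U)\}g_t(Y,U)]/{\rm var}(Z\mid U),\qquad s_t^2=\alpha E\{g_t(Y,U)^2\}.$$

LEMMA A4. *Let $Y_i=y(Z_i,\varepsilon_i)$, where $y$ is measurable and has a finite fourth moment when its first argument is $N(0,2\rho)$. Let $g_t(y,u)=yk_t(u)+c_t(y,u)$, where $k_t$ is bounded and $k_t$, $k_t'$, $c_t$ and $\partial_uc_t$ are Lipschitz. Suppose that at level $v_t$,*

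$$E\{(Z-U)g_t\}/v_t=E(g_t^2)=\gamma_t/\alpha>0,$$

*and define $v_{t+1}$ and $\eta_t$ as in* (6)*. Then the empirical distributions of $(Z_i,u_i^t,Y_i)$ and $(\beta_j,d_j^t)$ converge weakly in probability to the law of $(Z,U,Y)$ at level $v_t$ and the law of $(\beta_1,\gamma_t\beta_1+\gamma_t^{1/2}G)$.*

*Proof.* Approximate $y(\cdot,\cdot)$ in $L_4$ by bounded Lipschitz functions, to which the quoted theorem applies. Measure distances between vectors by $n^{-1/2}\|\cdot\|$. If two versions of $Y$ and of $u^t$ are within $\epsilon\leqslant1$, the Cauchy–Schwarz inequality shows that the versions of $g^t$ and of $\kappa_t$ are within $C\epsilon^{1/2}\{1+(n^{-1}\sum Y_i^4)^{1/4}\}$. Since $\|X\|_{\rm op}=O_P(1)$, induction shows that the two runs of (7) become close as the approximation improves.

The formulae for $a_t$ and $s_t$ are continuous under this approximation, because $v_t>0$. In the limit $a_t=s_t^2=\gamma_t$. Since $\eta_t$ is a conditional expectation, the next pair $(Z,U)$ is at level $v_{t+1}$. □

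*Proof of Theorem* 2. Fix a small $\epsilon>0$ and put $B=n^\epsilon$. Write $a\lesssim b$ for $a\leqslant CB^Cb$, where the exponent $C$ does not depend on $\epsilon$. Regard (7) as a function of the response vector $y\in[-B,B]^n$, and write $\partial_i=\partial/\partial y_i$. Under any law in $\mathcal P$, the probability that $Y$ lies outside this box is smaller than every negative power of $n$.

*Part* 1: *a uniform matrix bound.* Let $X^{(k)}$ equal $X^{\rm T}$ for odd $k$ and $X$ for even $k$. For diagonal matrices $D_k$ of the appropriate sizes with entries $\lesssim1$, let $M_0$ and $D_0$ be the identity, let $M_1=X^{\rm T}$, and put

$$M_{k+1}=X^{(k+1)}D_kM_k-p^{-1}{\rm tr}(D_k)D_{k-1}M_{k-1}.$$

Define the norm $[M]=(\sum_i\max_lM_{li}^2)^{1/2}\leqslant\|M\|_F$. We claim that, outside an event for $X$ of exponentially small probability,

$$\|X\|_{\rm op}\leqslant C,\qquad[M_k]\lesssim1\quad(1\leqslant k\leqslant2t+1),\tag{A9}$$

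simultaneously for all such diagonal matrices.

First fix the $D_k$. Then $M_k$ is obtained from $X^{(k)}D_{k-1}\cdots D_1X^{(1)}$ by summing over all sets of disjoint adjacent pairs, each chosen block $X^{(l+1)}D_lX^{(l)}$ being replaced by minus its expectation. By Wick's formula and inclusion–exclusion, $E(M_k)$ is the sum over those pairings of the $k$ Gaussian factors that contain no adjacent pair.

A pairing identifies the edges of a walk in twos, giving a connected graph with $k/2$ edges. If this graph has $\nu$ vertices, the pairing contributes $\lesssim n^{\nu-1-k/2}$ to each entry. We have $\nu=k/2+1$ only for a tree. A walk that repeats an edge of a tree must somewhere reverse its last step, which gives an adjacent pair. Hence all entries of $E(M_k)$ are $\lesssim1/n$.

Replace $X$ by its Frobenius projection onto the convex set $\{\|X\|_{\rm op}\leqslant C\}$. For large $C$ this changes $X$ with exponentially small probability. It makes $M_k$ Lipschitz in the Frobenius norm, with constant $\lesssim1$. Gaussian concentration shows that the entries are sub-Gaussian on a scale $\lesssim n^{-1/2}$, so $E[M_k]\lesssim1$.

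Concentration applied to $[M_k]$ itself then gives $[M_k]\lesssim1$ outside probability $\exp(-nB^2)$. The diagonal entries have an $n^{-2}$-net with $\exp\{O(n\log n)\}$ points, and a union bound proves (A9). We work on this event from now on.

*Part* 2: *derivatives.* Call $u^0,d^0,\ldots,u^t,d^t$ the stages, and put

$$\mu_i(y)=n^{-1/2}+\max_{\text{stages }A}\|\partial_iA\|_\infty.$$

We show that each vector $A$ formed in computing $b^{t+1}$ satisfies, uniformly on the box,

$$\|A\|\lesssim n^{1/2},\quad\|\nabla A\|_{\rm op}\lesssim1,\quad\|\partial_i^2A\|\lesssim\mu_i,\quad\max_{|c_i|\leqslant1}\Big\|\sum_ic_i\partial_i^3A\Big\|\lesssim1.\tag{A10}$$

The recursion uses sums and four operations:

(a) multiplication by $X$ or $X^{\rm T}$;

(b) application to a stage of a function $\psi$ with three bounded derivatives;

(c) coordinatewise multiplication of a bounded $\psi(u^s)$ by $y$;

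(d) multiplication by a scalar $\bar a=p^{-1}\sum_lA_l'$, where $A'$ is an earlier vector.

All derivatives of $\eta_s$ are bounded, by A1. The first two bounds in (A10) are preserved by each operation.

By the chain rule, the Jacobian of a stage is a sum of matrices $M_k\,{\rm diag}\{w_s(u^s)\}$ and of terms that arise from differentiating the $\kappa_s$ and $\tau_s$. The $D_k$ here contain the values of $\eta_s'$ and $\partial_ug_s$; their dependence on $X$ is harmless because (A9) is uniform. The additional terms have bounded rank and operator norm $\lesssim1$, hence Frobenius norm $\lesssim1$. Thus (A9) gives

$$\sum_i\mu_i^2\lesssim1,\qquad\sum_i\mu_i\lesssim n^{1/2}.\tag{A11}$$

We now check the last two bounds in (A10). Operation (a) clearly preserves them.

In (b), the new term in the second derivative is $\psi''(\partial_iA)^2$, of norm $\lesssim\mu_i$. The new terms in the third derivative are $\psi'''(\partial_iA)^3+3\psi''\partial_iA\,\partial_i^2A$. Their norm is $\lesssim\mu_i^2$, which is summable by (A11).

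In (c), the new terms in both derivatives are supported on coordinate $i$ and have size $\lesssim\mu_i$. They are orthogonal for different $i$, so (A11) again suffices.

In (d), (A10) for $A'$ gives

$$|\bar a|\lesssim1,\quad\|\nabla\bar a\|\lesssim n^{-1/2},\quad|\partial_i^2\bar a|\lesssim n^{-1/2}\mu_i,\quad\sum_i|\partial_i^3\bar a|\lesssim n^{-1/2}.\tag{A12}$$

Leibniz's rule and (A11) then give (A10) for $\bar aA$. This completes the induction.

*Part* 3: *proof of* (i). The bound on the second derivative of a stage used only $n^{-1/2}$ and the contributions to $\mu_i$ from earlier stages. Integrate in $y_i$ and use induction over the stages. This shows that $\mu_i(y')\lesssim\mu_i(y)$ whenever $y$ and $y'$ lie in the box and differ only in coordinate $i$.

Hence $b^{t+1}(Y)$ differs from its first-order Taylor polynomial in $Y_i$ at zero by $\lesssim\mu_i(Y)$. Use this polynomial in (2), replacing it by zero if (A9) fails or another response lies outside $[-B,B]$. By (A11), the main contribution to (2) is $\lesssim1/n$. The exceptional events contribute $o(1)$, because the error is always at most a power of $n$ times $1+|Y_i|$. This proves (i) when $\epsilon$ is small.

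*Part* 4: *proof of* (ii). We use a form of Lindeberg's replacement argument; see Chatterjee (2006). Let $\psi$ be bounded and smooth with bounded derivatives, and put

$$\Phi(y)=\Big\{p^{-1}\sum_j\psi(\beta_j,d_j^t)-E\psi(\beta_1,\gamma_t\beta_1+\gamma_t^{1/2}G)\Big\}^2.$$

By (A11) and (A12), $\|\nabla\Phi\|+\sum_i|\partial_i^3\Phi|\lesssim n^{-1/2}$ on the box. Let $Y_i'=m(Z_i)\pm V(Z_i)^{1/2}$ with independent fair signs. Lemma A4 gives $E\Phi(Y')\to0$.

Condition on $(X,\beta)$. Let $P_i$ and $P_i'$ be the laws of $Y_i$ and $Y_i'$ after values outside $[-B,B]$ are replaced by zero. Their first two moments differ by amounts whose expectations are smaller than every negative power of $n$. With $\vartheta=n^{-1/3}$ and $x\in[0,1]$, let $E^x$ denote expectation under the product of the laws

$$(1-\vartheta)\{(1-x)P_i+xP_i'\}+\vartheta\,{\rm Un}(-B,B).$$

Differentiate in $x$, and expand $\Phi$ to second order in each $y_i$ with integral remainder. Apart from the negligible differences in moments,

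$$\left|\frac d{dx}E^x\Phi\right|\lesssim\sum_iE^x\int_{-B}^B|\partial_i^3\Phi|\,dy_i\lesssim\vartheta^{-1}E^x\sum_i|\partial_i^3\Phi|\lesssim n^{-1/6}.$$

The middle inequality uses the uniform component of the mixture. Removing that component at $x=0$ and $x=1$ moves $y$ by an expected distance $\lesssim(\vartheta n)^{1/2}$, and so changes the expectation by $\lesssim n^{-1/6}$.

For small $\epsilon$ we conclude that $E\Phi(Y)\to0$, which is the asserted weak convergence. The loss $\{\eta_t(d_j^t)-\beta_j\}^2$ is bounded and continuous, so the risk converges too. □

*Proof of Corollary* 1. Theorem 1 under the reference law gives the lower bound. Smooth compactly supported truncations of $m_v'/V_v$ bring $\gamma_t$ arbitrarily close to $\alpha J(v_t)$. The iterates of the continuous nondecreasing map $\Psi$, started at ${\rm var}(\beta_1)$, decrease to $v_+$. Theorem 2 now gives the upper bound. □

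*Proof of Theorem* 3. Put $\xi=(p^{1/2}X_{i0})$, $\tilde S=S+\zeta$, $h=p^{-1/2}\tilde{\mathbf S}$ and $\sigma^2=\alpha E(\tilde S^2)$. Differentiating $E(\zeta\mid Z=z)=0$ gives $E(\partial_z\zeta)=-E(\zeta S)$. A Taylor expansion then shows that, under $\theta=0$, the loglikelihood ratio of (8) is

$$\theta\xi^{\rm T}h-\theta^2\sigma^2/2+o_P(1).\tag{A13}$$

In this proof $\mathcal F=\mathcal F_2$, so $\Pi_v=E(\cdot\mid Y,U)$.

*Part* 1: *the least favourable direction.* We claim that

$$\inf_{\zeta\in\mathcal N}E\{\Pi_v(S+\zeta)\}^2=J(v).\tag{A14}$$

First, any square-integrable $k(Y,Z)$ orthogonal to $\mathcal N$ is affine in $Y$. To see this, let $e_1$ and $e_2$ be indicators of disjoint compact intervals of positive probability. The matrix $E\{(1,Y)^{\rm T}(e_1,e_2)\mid Z=z\}$ is invertible and smooth in $z$. For any bounded $a(y)$ and smooth compactly supported $c(z)$, we can therefore choose $c_1(z)$ and $c_2(z)$ so that $c(a-c_1e_1-c_2e_2)\in\mathcal N$. Subtract from $k$ the affine function of $Y$ that makes it conditionally orthogonal to $e_1$ and $e_2$. The difference is then conditionally orthogonal to every $a$, so it vanishes.

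Now let $k(Y,U)$ be orthogonal to $\Pi_v\mathcal N$. Then $E(k\mid Y,Z)$ is affine in $Y$. For $0<v<\rho$, the law of $U$ given $(Y,Z)$ is normal, with fixed variance and mean $(1-v/\rho)Z$. Completeness of the normal location family, applied to the second divided differences of $k$ in $y$, shows that $k$ itself is affine in $Y$. For $v=0$ or $v=\rho$ this is immediate.

Conversely, functions affine in $Y$ are orthogonal to $\Pi_v\mathcal N$. The left side of (A14) is therefore the squared norm of the projection of $S$ onto these functions, which is $J(v)$.

*Part* 2: *the lower bound.* We may truncate $\hat\theta$ to $[-\Theta,\Theta]$. Let $L$ be (A7) with the uniform distribution on this interval in place of $\pi$. By (A13), the average risk over $\theta$ is at least $E_0L(\xi^{\rm T}h,\hat\theta)-o(1)$.

Enlarge the system as in the proof of Theorem 1, and let $\varphi$ be the average of $\hat\theta$ over the choices of what to discard, always retaining the extra column. Under $\theta=0$ the retained data are within $o(1)$ of the original model in total variation. By B2, $\xi^{\rm T}h$ computed from them differs by $o_P(1)$ from its value in the enlarged system. Convexity therefore gives $E_0L(\xi^{\rm T}h,\varphi)\leqslant E_0L(\xi^{\rm T}h,\hat\theta)+o(1)$.

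The statistic $\varphi$ is bounded. In $L_2$ it is within $O(k^{-1/2})$ of statistics that omit a random row or a random column of $X$. By (A3), $p_0^{1/2}\Gamma_l$ is stable. Lemma A3(i) then supplies (A4) with $v=\sigma^2-\gamma$, where $\gamma=\alpha E(\Pi_{v_*}\tilde S)^2$.

Apply Lemma A2 with $\chi=1$ and let $M\to\infty$. The lower limit of the average risk is at least the Bayes risk for a uniform $\theta$ observed with $N(0,1/\gamma)$ noise. This tends to $1/\gamma$ as $\Theta\to\infty$. Part (i) follows from (A14) and $J(v_*)\leqslant J(v_-^f)$.

*Part* 3: *attainment.* Let $\bar v$ be the infimum of the levels reachable in Lemma A4 under $f$. Gaussian integration by parts gives $E\{(Z-U)g\}/v=E(Sg)$. From a reachable level $v$, rescaled smooth compactly supported approximations to $E(S\mid Y,U)$ therefore bring $\gamma$ arbitrarily close to $\alpha I(v)$. Thus $\bar v\leqslant{\rm mmse}\{\alpha I(v)\}$. Right-continuity of $I$ and (A1) give $\bar v\leqslant v_+^f$.

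Take predictors $u_i$ at a reachable level $v$ close to $\bar v$. In (3), choose a continuous compactly supported weight with $H^2/\Omega$ close to $J(v)$.

Under $\theta=0$ and given $(\beta,X,Y)$, the pair $(\hat\theta,\xi^{\rm T}h)$ is centred normal. We evaluate its covariance matrix by Lemma A4, using the moment bounds and $L_2$ approximation of $\tilde S$ by continuous functions. The variances converge to $\Omega/(\alpha H^2)$ and $\sigma^2$. The covariance converges to $E(g\tilde S)/H$, which equals one because $E(gS)=H$ and $E(g\zeta)=0$. Part (ii) follows from (A13) and Le Cam's third lemma. □

## REFERENCES

BARBIER, J., KRZAKALA, F., MACRIS, N., MIOLANE, L. & ZDEBOROVÁ, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *Proc. Nat. Acad. Sci.* **116**, 5451–60.

BEAN, D., BICKEL, P. J., EL KAROUI, N. & YU, B. (2013). Optimal M-estimation in high-dimensional regression. *Proc. Nat. Acad. Sci.* **110**, 14563–8.

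BELLEC, P. C. (2025). Observable adjustments in single-index models for regularized M-estimators with bounded $p/n$. *Ann. Statist.* **53**.

CARROLL, R. J. & STEFANSKI, L. A. (1990). Approximate quasi-likelihood estimation in models with surrogate predictors. *J. Am. Statist. Assoc.* **85**, 652–63.

CELENTANO, M., MONTANARI, A. & WU, Y. (2020). The estimation error of general first order methods. arXiv:2002.12903.

CHAMBERLAIN, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *J. Economet.* **34**, 305–34.

CHATTERJEE, S. (2006). A generalization of the Lindeberg principle. *Ann. Prob.* **34**, 2061–76.

CHEN, X., LIU, L. & MUKHERJEE, R. (2024). Method-of-moments inference for GLMs and doubly robust functionals under proportional asymptotics. arXiv:2408.06103.

EL KAROUI, N., BEAN, D., BICKEL, P. J., LIM, C. & YU, B. (2013). On robust regression with high-dimensional predictors. *Proc. Nat. Acad. Sci.* **110**, 14557–62.

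FENG, O. Y., VENKATARAMANAN, R., RUSH, C. & SAMWORTH, R. J. (2022). A unifying tutorial on approximate message passing. *Found. Trends Mach. Learn.* **15**, 335–536.

FU, D., JONES, C., SOHN, Y. & WEIN, A. S. (2026). Degree-$o(n)$ optimality of approximate message passing. arXiv:2611.35830.

GUO, D., WU, Y., SHAMAI, S. & VERDÚ, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Info. Theory* **57**, 2371–85.

JANKOVÁ, J. & VAN DE GEER, S. (2018). Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.* **46**, 2336–59.

JAVANMARD, A. & MONTANARI, A. (2013). State evolution for general approximate message passing algorithms, with applications to spatial coupling. *Info. Infer.* **2**, 115–44.

MCCULLAGH, P. (1983). Quasi-likelihood functions. *Ann. Statist.* **11**, 59–67.

MONTANARI, A. & WEIN, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

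RANGAN, S. (2011). Generalized approximate message passing for estimation with random linear mixing. In *Proc. IEEE Int. Symp. Info. Theory*, pp. 2168–72.

SAWAYA, K., UEMATSU, Y. & IMAIZUMI, M. (2023). Moment-based adjustments of statistical inference in high-dimensional generalized linear models. arXiv:2305.17731.

SOLOFF, J. A., BARBER, R. F. & WILLETT, R. (2024). Bagging provides assumption-free stability. *J. Mach. Learn. Res.* **25**.

SUR, P. & CANDÈS, E. J. (2019). A modern maximum-likelihood theory for high-dimensional logistic regression. *Proc. Nat. Acad. Sci.* **116**, 14516–25.

TAHERI, H., PEDARSANI, R. & THRAMPOULIDIS, C. (2021). Fundamental limits of ridge-regularized empirical risk minimization in high dimensions. In *Proc. 24th Int. Conf. Artif. Intel. Statist.*

TALAGRAND, M. (2011). *Mean Field Models for Spin Glasses*, vol. I. Berlin: Springer.

WEDDERBURN, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* **61**, 439–47.

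ZHANG, C., JIANG, Y. & CHAI, Y. (2010). Penalized Bregman divergence for large-dimensional regression and classification. *Biometrika* **97**, 551–66.
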